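# Personalized Subspace Learning Is Easy for Two Views and Hard for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-view data, the signal of each view spans a shared subspace together with a private one. Qin, Li, Kong and Zhou (2026) proposed the closed-form TPS-PCA estimator as a surrogate for the nonconvex least-squares problem of personalized PCA. We determine, for every fixed number of views, when an efficient surrogate exists. With $n$ subjects, shared rank $s$, and curvature $\mu$ of the noiseless loss, the optimal squared error is of order $sn/\mu$. For two views, we prove that TPS-PCA attains this rate for every signal, with no condition on misalignment or conditioning. For three views, unless NP = RP, no polynomial-time estimator does substantially better than a random guess in the worst case. This holds with Gaussian noise and full-rank signals, even when $\mu$ and all signal singular values exceed any given power of $n$. Bounded shared rank restores the optimal rate in polynomial time, and under the randomized exponential time hypothesis it is the only exception.

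## 1 Introduction

The same subjects are often measured through several matrices or tensors, such as recordings from several body sensors, or returns and firm characteristics over the same months. A basic task is to separate the variation common to all views from the variation private to each. JIVE (Lock et al., 2013) and personalized PCA (Shi and Kontar, 2024) do this by nonconvex least squares. Qin et al. (2026) study the tensor version, TP-PCA. They show that replacing each view by its leading singular projector gives a problem with a closed-form solution, TPS-PCA, whose shared estimate is that of AJIVE (Feng et al., 2018).

This raises a question: *can an efficient surrogate always recover the shared subspace when least squares can?*

Existing theory does not answer it, for two reasons. First, the known rates are stated through the smallest signal singular value $\lambda_{\min}$ and the misalignment $\theta$ of the private subspaces (Yang and Ma, 2025; Li and Lyu, 2025; Qin et al., 2026). This includes the sharp two-view minimax rate of Song et al. (2026). For unit noise and a fixed number of views, these bounds are uninformative once $\theta\lambda_{\min}^2\lesssim1$. Yet the weak directions need not be the aligned ones, so the shared subspace can still be very well determined.

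Second, the computational barriers known for related models concern weak signals and rest on average-case conjectures (Zhang and Xia, 2018; Agterberg, 2026). They disappear once the signal exceeds a fixed power of the dimension. NP-hardness of subspace optimization (Lai et al., 2024) does not by itself restrict estimation in a correctly specified model.

### 1.1 Contributions

We show that the answer changes between two and three views.

First, for two views, TPS-PCA attains the optimal rate for every identifiable signal (Theorem 2).

Second, and this is our main result, three views admit no efficient surrogate (Theorem 3). There are classes on which least squares has error below any prescribed inverse power of $n$, while no polynomial-time estimator substantially beats a random guess. Without noise, these instances are solved by intersecting column spaces. The hardness therefore comes from noise that is smaller than every signal singular value by an arbitrary polynomial factor.

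Third, we locate the boundary in the shared rank. Bounded rank is tractable (Proposition 1), while rank growing at any rate is hard. We also classify the TP-PCA optimization problem itself (Theorem 4).

The closest precedent in method is Zhang et al. (2014), who derived a statistical–computational gap for sparse regression from a worst-case assumption by using ill-conditioned designs.

### 1.2 Organization and Notations

Section 2 gives the model, Section 3 the estimators, and Section 4 the results. Section 5 discusses their scope. Proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_i$ for the $i$-th largest singular value, and $A^+$ for the pseudoinverse. Let $\operatorname{tail}_j(A)=\sum_{i>j}\sigma_i^2(A)$. For subspaces, $P_A$ is the orthogonal projector and $\rho(A,B)=\|P_A-P_B\|$. The coordinate subspace on an index set $S$ is $\mathbb R^S$. The number of views $K$ is fixed.

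## 2 Problem Formulation

We observe
$$X_k=T_k+E_k\in\mathbb R^{n\times p_k},\qquad H_k:=\operatorname{span}(T_k)=V\oplus W_k,\qquad k\in[K],\tag{1}$$
where $W_k\perp V$, $\dim V=s\ge1$ and $\dim H_k=r_k>s$. The ranks are known. Put $\varepsilon=\max_k\|E_k\|$.

For matrices $Y=(Y_k)$ and an $s$-dimensional subspace $V'$, the TP-PCA loss, with the private parts optimized out, is
$$\mathcal L_Y(V')=\sum_k\ \min_{H\supseteq V',\ \dim H=r_k}\|(I-P_H)Y_k\|_F^2=\sum_k\operatorname{tail}_{r_k-s}\big((I-P_{V'})Y_k\big).\tag{2}$$
It is monotone in each $Y_kY_k^\top$, and its square root is 1-Lipschitz in $Y$ for the Frobenius norm. The *curvature* of the signal is
$$\mu=\mu(T)=\inf_{V'\ne V}\frac{\mathcal L_T(V')}{\|P_{V'}-P_V\|_F^2}.$$
Under standard Gaussian noise, $\mathcal L_T(V')/2$ is the infimum of the Kullback–Leibler divergence from the true law to laws with shared subspace $V'$. Thus $\mu$ is the signal-to-noise ratio for estimating $V$.

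Let $\lambda_{\min},\lambda_{\max}$ be the extreme nonzero singular values of the $T_k$, and let $\theta=1-\|K^{-1}\sum_kP_{W_k}\|$. Then
$$\tfrac K2\,\theta\lambda_{\min}^2\le\mu\le\tfrac K2\,\theta\lambda_{\max}^2.\tag{3}$$
Indeed, for $Y_k=P_{H_k}$ the loss is $\sum_k\operatorname{tr}\{P_{V'}(I-P_{H_k})\}$, as in the proof of Theorem 1 of Qin et al. (2026). This loss has curvature $K\theta/2$, and monotonicity gives (3).

For tensor views, $X_k$ is the subject-mode unfolding after projection onto estimated data-mode subspaces. Under Assumption 2 of Qin et al. (2026), projecting $L_k$ modes leaves at least $(3/4)^{L_k}$ times the signal Gram matrix. So $\mu$ changes only by a constant, and their noise-level lemma gives $\varepsilon=O_p(\sqrt n)$ in their setting. Our upper bounds are deterministic in $\varepsilon$ and apply directly. Our lower bounds hold even when the data-mode subspaces are known.

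## 3 Methodology

Let $\bar X_k$ be a rank-$r_k$ truncated SVD of $X_k$, with left singular subspace $\tilde H_k$ and projector $\tilde P_k$.

**TPS-PCA** takes $\hat V$ to be a leading $s$-dimensional eigenspace of $\sum_k\tilde P_k$. Its private estimate $\hat W_k$ is an $(r_k-s)$-dimensional subspace of $\tilde H_k\cap\hat V^\perp$.

**Truncated TP-PCA** takes any $\bar V$ that minimizes $\mathcal L_{\bar X}$ up to an additive tolerance $\zeta\ge0$. When $p_k=r_k$ and $\zeta=0$, this is TP-PCA itself.

**Proposition 1 (Bounded shared rank).** *For $\zeta>0$, truncated TP-PCA can be computed in time $n^{O(K^2s^2)}$ times a polynomial in the input length and $\log(1/\zeta)$. The private ranks are unrestricted.*

As usual in statistical reductions (Ma and Wu, 2015), a polynomial-time estimator may be randomized and reads the observations rounded to polynomially many bits.

## 4 Theory

We begin with the statistical benchmark.

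**Theorem 1 (Upper bound for least squares).** *If $\mu>0$, then*
$$\|P_{\bar V}-P_V\|_F\le\frac{4\varepsilon\sqrt{Ks}+\sqrt\zeta}{\sqrt\mu}.$$

For standard Gaussian noise and $p_k\le n$, the squared error is of order at most $sn/\mu$. This cannot be improved in general. With orthogonal private subspaces and equal singular values, (3) gives $\mu\asymp\lambda_{\min}^2$, and the packing argument of Qin et al. (2026) gives the matching lower bound.

### 4.1 Optimality of TPS-PCA for Two Views

**Theorem 2 (Two views).** *If $K=2$ and $\mu>0$, then TPS-PCA satisfies*
$$\rho(\hat V,V)\le\frac{96\,\varepsilon}{\sqrt\mu},\qquad \rho(\hat W_k,W_k)\le\frac{104\,\varepsilon}{\sqrt\mu},\quad k=1,2.$$

Since $\|P_{\hat V}-P_V\|_F^2\le2s\,\rho(\hat V,V)^2$, the closed form matches Theorem 1 for every two-view signal. On classes defined by $(\theta,\lambda_{\min})$, the rate of Song et al. (2026) is finer. Theorem 2 also covers signals with large $\mu$ and arbitrarily small $\theta\lambda_{\min}^2$.

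### 4.2 Hardness for Three Views

Fix integers $a,b\ge2$, and let $C$ be the absolute constant of Proposition 2 below. For $s<r$, put $n=r^b$ and $p_k=r_k=r$, and define
$$\Theta(s,r)=\big\{T\text{ as in (1)}:\ \mu(T)\ge n^a,\ \ n^a\le\lambda_{\min}\le\lambda_{\max}\le n^{32(a+C)}\big\}.$$
We measure an $s$-dimensional estimate by its overlap $\operatorname{ov}(\hat V)=\operatorname{tr}(P_{\hat V}P_V)/s\in[0,1]$.

By Theorem 1, TP-PCA has expected overlap $1-O(n^{1-a})$ on this class. A uniformly random $s$-dimensional subspace of $\operatorname{span}(X_1)$ has expected overlap $(1-o(1))s/r$. The next theorem says that efficient estimators cannot improve on this guess by any power of $r$.

**Theorem 3 (Three views).** *Fix $K\ge3$ and $c\in(0,1)$, and let the noise entries be i.i.d. $N(0,1)$. Let $\bar s$ be a computable, nondecreasing, unbounded function. Suppose a polynomial-time estimator satisfies*
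$$\inf_{T\in\Theta(s,r)}\mathbb E\operatorname{ov}(\hat V)\ge r^{c-1}\tag{4}$$
*for all large $r$ and all $s\le\bar s(r)$ with $s<r$.*

*(a) If $\bar s(r)=r^{c'}$ for some $c'>0$, then NP = RP.*

*(b) For any such $\bar s$, the $h$-clique problem on $N$ vertices has a randomized algorithm with running time $g(h)N^{O(1)}$ for a computable $g$. Hence the randomized exponential time hypothesis fails.*

**Remark 1 (Private subspaces).** These are hard too. On $\Theta(s,r)$, any $s$-dimensional subspace of $\tilde H_k\cap\hat W_k^\perp$ is within $\rho(\hat W_k,W_k)+o_p(1)$ of $V$. An efficient, uniformly consistent estimator of a single $W_k$ would therefore give (4).

The proof builds a signal whose shared subspace encodes a clique, and which can be approximated to within the noise level without knowing that clique. Consider a graph whose vertices are split into $h\ge2$ independent classes. A *clique* will mean a clique with one vertex in each class. Put
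$$q=\tbinom h2,\qquad d=h(q+1)+q,\qquad m=(q+1)\,\#\{\text{vertices}\}+\#\{\text{edges}\}.$$
After adding isolated vertices, we may assume $m>d$.

**Proposition 2 (Hard signals).** *There is an absolute integer $C\ge4$ with the following property. Let $s=10d$, $r=10m$, $n\ge25m$, and let $t\ge m^C$ be an integer. There are triples $Y^0$ and $Y^S$, one for each clique $S$, of $n\times r$ matrices with all singular values in $[t^2,t^{32}]$, and $s$-dimensional coordinate subspaces $V_S$, such that:*

*(a) $Y^0$ is computable from the graph to $\ell$ bits in time polynomial in $n$, $\log t$ and $\ell$;*

*(b) $V_S\subseteq\operatorname{span}(Y_k^S)$ and $\|Y_k^S-Y_k^0\|_F^2\le s$ for $k=1,2,3$;*

*(c) for each of these triples $Y$ and every $s$-dimensional $V'$,*
$$\mathcal L_Y(V')\ge m^{-C}t^2\min_S\|P_{V'}-P_{V_S}\|_F^2,$$
*where the minimum is read as $1$ if there is no clique.*

**Remark 2 (Why three).** Informally, a view with singular values on several scales imposes a nested chain of constraints on the shared subspace. In the construction, two opposite chains split a candidate subspace into five blocks. The third chain links the blocks and makes them encode a clique.

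### 4.3 Complexity of TP-PCA

Let $\mathrm{OPT}=\min_{V'}\mathcal L_X(V')$, where the input consists of arbitrary matrices and ranks $s\le r_k\le n$.

**Theorem 4 (Approximability).**

*(a) For $K=2$, a closed-form subspace has loss at most $2\,\mathrm{OPT}$, but computing $\mathrm{OPT}$ is strongly NP-hard.*

*(b) For $K\ge3$ and every fixed $a$, approximating $\mathrm{OPT}$ within a factor $n^a$ is NP-hard, even for integer entries bounded by a polynomial in $n$. For entries with polynomially many bits, the factor can be $2^{n^a}$.*

## 5 Discussion

For a fixed number of views, the rate $sn/\mu$ is attainable in polynomial time when $K=2$ or $s$ is bounded. Otherwise, under the stated complexity assumptions, even weak recovery is impossible uniformly over signals.

The lower bound is a worst-case statement. Its signals have growing ranks, polynomially large condition numbers and polynomially small misalignment, so it is consistent with the theorems of Qin et al. (2026). It shows that conditions like theirs serve a computational purpose from three views on: an efficient method needs some assumption beyond strong identifiability. Finding the weakest such assumption, and the best approximation constant for two views, remain open.

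# Appendix

## A Proof of the Theoretical Results

In the reductions, $O^*(x)$ denotes a quantity of size at most $m^{C'}x$ for an absolute constant $C'$. A number is *small* if it is at most $m^{-C'}$ for a sufficiently large absolute $C'$. Neither notion depends on $t$ or $n$. We use Fact 1 of Appendix C without further mention.

### A.1 Proof of Proposition 1 and Theorem 1

Write $\bar X_k\bar X_k^\top=A_kA_k^\top$ with $A_k\in\mathbb R^{n\times r_k}$. By (2), $\mathcal L_{\bar X}(V')$ is the minimum of $\sum_k\|(I-P_{V'})A_kO_k\|_F^2$ over $O_k\in\mathbb R^{r_k\times s}$ with $O_k^\top O_k=I$. Minimizing first over $V'$ leaves $\operatorname{tail}_s(Z)$, where $Z=[A_1O_1,\dots,A_KO_K]$. So the minimum loss is at most $x$ exactly when
$$O_k^\top O_k=I,\quad G=Z^\top Z,\quad \Pi=\Pi^\top=\Pi^2,\quad\operatorname{tr}\Pi=(K-1)s,\quad\operatorname{tr}(G\Pi)+z^2=x$$
has a real solution $(O_k,G,\Pi,z)$. These are $O(K^2s^2)$ quadratic equations. Round the $A_k$ to sufficient precision, bisect on $x$ using Fact 2, and return a leading $s$-dimensional left singular subspace of $Z$. This proves Proposition 1.

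Both $\bar X_k$ and $T_k$ have rank at most $r_k$, so each tail in (2) involves only $s$ singular values. Also $\|\bar X_k-T_k\|\le2\varepsilon$. Weyl's inequality gives
$$\big|\mathcal L_{\bar X}(V')^{1/2}-\mathcal L_T(V')^{1/2}\big|\le2\varepsilon\sqrt{Ks}\qquad\text{for all }V'.$$
Applying this at $V$ and at $\bar V$ gives $\mathcal L_T(\bar V)^{1/2}\le4\varepsilon\sqrt{Ks}+\sqrt\zeta$. Theorem 1 follows from the definition of $\mu$. ∎

### A.2 Proof of Theorem 2

Let $\{k,l\}=\{1,2\}$, and let $\alpha$ be the sine of the smallest principal angle between $W_1$ and $W_2$. Then
$$\operatorname{dist}(x,H_l)\ge\alpha\operatorname{dist}(x,V)\qquad(x\in H_k).\tag{5}$$

**Step 1: rank-one perturbations.** Take $0\ne x\in H_k$ and $y\in H_l\setminus V$. Put $z=T_k^+x$ and $T_k'=T_k+(y-x)z^\top/\|z\|^2$. Since $z$ is in the row space of $T_k$, the rank of $T_k'$ is at most $r_k$. Its span contains $y$ and every $v\in V$ with $T_k^+v\perp z$.

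Hence $H_l\cap\operatorname{span}(T_k')$ contains an $s$-dimensional $V'\ni y$, and $\mathcal L_T(V')\le\|x-y\|^2/\|z\|^2$. By the definition of $\mu$,
$$\|x-y\|\ge\sqrt\mu\,\|T_k^+x\|\,\frac{\operatorname{dist}(y,V)}{\|y\|}.$$
Take unit vectors $w\in W_k$ and $v\in V$. A nearest unit vector $w'\in W_l$ satisfies $\|w-w'\|\le\sqrt2\operatorname{dist}(w,H_l)$. Using $x=w\pm v$ and $y=w'\pm v$ gives
$$2\operatorname{dist}(w,H_l)\ge\sqrt\mu\,\max\{\|T_k^+w\|,\|T_k^+v\|\}.$$
Minimizing over $w$ gives $\|T_k^+v\|\le2\alpha/\sqrt\mu$, and in particular $\alpha>0$. Therefore
$$\|T_k^+x\|\le\frac2{\sqrt\mu}\big\{\alpha\|x\|+\operatorname{dist}(x,H_l)\big\}\qquad(x\in H_k).$$

**Step 2: the estimated signal spaces.** Put $\eta=4\varepsilon/\sqrt\mu$. We may assume $\eta\le1/4$, since the claims are otherwise trivial. As $\|(I-\tilde P_k)T_k\|\le2\varepsilon$,
$$\|x-\tilde P_kx\|\le\eta\big\{\alpha\|x\|+\operatorname{dist}(x,H_l)\big\}\le2\eta\|x\|\qquad(x\in H_k).\tag{6}$$
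So $\tilde P_k$ maps $H_k$ onto $\tilde H_k$ with inverse of norm at most 2, and $\rho(\tilde H_k,H_k)\le2\eta$.

**Step 3: the shared estimate.** By (6), the quadratic form of $2I-\tilde P_1-\tilde P_2$ is at most $2\eta^2\alpha^2$ on unit vectors of $V$. By Courant–Fischer, the same holds for every unit $u\in\hat V$. Thus $\sum_k\|u-\tilde P_ku\|\le2\eta\alpha$.

Choose $x_k\in H_k$ with $\tilde P_kx_k=\tilde P_ku$, so that $\|x_k\|\le2$. Put $\Delta=\|u-x_1\|+\|u-x_2\|$. Since $\operatorname{dist}(x_k,H_l)\le\Delta$, (6) gives
$$\Delta\le2\eta\alpha+2\eta(2\alpha+\Delta),\qquad\text{so}\qquad\Delta\le12\eta\alpha.$$
By (5), $\operatorname{dist}(u,V)\le\Delta+\Delta/\alpha\le24\eta$, which is the first claim.

A unit $w\in\hat W_k$ lies in $\tilde H_k\cap\hat V^\perp$. Hence $\operatorname{dist}(w,W_k)\le\operatorname{dist}(w,H_k)+\|P_Vw\|\le26\eta$. ∎

### A.3 Proof of Proposition 2

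**Step 1: cliques as invariant subspaces.** This step adapts the classical reduction from clique to precedence-constrained knapsack (Johnson and Niemi, 1983).

Let the *ground set* $[m]$ consist of $q+1$ copies of each vertex and one element for each edge. Join the copies of each vertex in a directed cycle, and draw arcs from each edge to the first copies of its endpoints. Put $M_{ij}=1$ if there is an arc $j\to i$, and $M_{ij}=0$ otherwise. Call $S\subseteq[m]$ a *solution* if $|S|=d$ and $M\mathbb R^S\subseteq\mathbb R^S$.

A solution consists of all copies of some $x$ vertices and of $y\le\binom x2$ edges among them, with $x(q+1)+y=h(q+1)+q$. This forces $x\le h$ and $y\ge q$, hence $x=h$ and $y=q$. So solutions correspond exactly to cliques, and we identify the two.

Partition $[m]$ into $d$ groups, one for each class and copy number and one for each pair of classes. A solution has exactly one element in each group. Let $F\in\{0,1\}^{d\times m}$ sum the coordinates within each group, so that $\|F\|\le\sqrt m$. Let $J_S\in\{0,1\}^{m\times d}$ send each group to its element of $S$. Then $\|J_S\|=1$, and $J_SF$ is the identity on $\mathbb R^S$.

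**Step 2: the construction.** Let $\Lambda=\operatorname{diag}(1,\dots,m)$. Define $\pi_1,\dots,\pi_5:\mathbb R^m\oplus\mathbb R^m\to\mathbb R^m$ by
$$(\pi_1,\dots,\pi_5)(x,y)=(x,\ y,\ x+y,\ x+\Lambda y,\ x+My).$$
Encoding matrices by subspaces in this way is standard in quiver theory (Gelfand and Ponomarev, 1972). So is the use of a diagonal matrix to force coordinate subspaces (see Ringel, 2017).

On $D=(\mathbb R^m)^5$, with $u=(u_1,\dots,u_5)$, define
$$G_1u=(t^{j-1}u_j)_{j\le5},\qquad G_2u=(t^{5-j}u_j)_{j\le5},$$
$$G_3u=\big(u_1,\ u_2,\ (t\{u_j-\pi_j(u_1,u_2)\})_{j=3,4,5}\big).$$
For $J=0$ or $J=J_S$, put $\Phi=I_5\otimes F$ and $\Omega=I_5\otimes(I-JF)$. Define $\phi_1,\phi_2,\phi_3:D^2\to D$ by $\phi_1(x,y)=x$, $\phi_2(x,y)=y$ and $\phi_3(x,y)=x+y$.

Write $\mathbb R^n=D^2\oplus\mathbb R^{n-10m}$. Let $\iota_1,\iota_2,\iota_3$ embed $D$ into three disjoint coordinate blocks of $\mathbb R^{n-10m}$. With $\beta=t^{-24}$, set
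$$f_k=\Phi G_k\phi_k,\qquad Z_k=\iota_k\Omega G_k\phi_k,\qquad B_k=(f_k^\top f_k+\beta^2I)^{1/2},\qquad Y_k=\begin{pmatrix}t^7I\\Z_k\end{pmatrix}B_k^{-1}.$$
The choice $J=0$ gives $Y^0$, and $J=J_S$ gives $Y^S$. Put $U_S=(\mathbb R^S)^5$ and $V_S=U_S^2\oplus0$.

We take $C$ so large that $t$ dominates each of the finitely many factors $O^*(1)$ below. In particular, $\|f_k\|,\|Z_k\|,\|B_k\|\le t^5$ and $\|G_k^{-1}\|=O^*(1)\le t$. The singular value bounds and part (a) follow.

For $J=J_S$, each $G_k$ preserves $U_S$, and $\Omega$ annihilates it. So $Z_k$ vanishes on $U_S^2$, which gives $V_S\subseteq\operatorname{span}(Y_k^S)$. The only nonzero block of $Y_k^0-Y_k^S$ is $\iota_k(I_5\otimes J_S)f_kB_k^{-1}$. It has norm at most 1 and rank at most $5d$. This proves (b).

For (c), put $\delta=\mathcal L_Y(V')^{1/2}$. We will show:
$$\text{if }\delta/t\text{ is small, then }\rho(V',V_S)=O^*(\delta/t)\text{ for some solution }S.\tag{7}$$
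This implies (c), because $\|P_{V'}-P_{V_S}\|_F^2\le20m\,\rho(V',V_S)^2\le20m$. From now on $\delta/t$ is small, so $\delta\le t$.

**Step 3: $V'$ is a graph.** By (2), there are $\Delta_k$ with $\|\Delta_k\|\le\delta$ such that $V'+\operatorname{span}(Y_k+\Delta_k)$ has dimension at most $r$. Let $\Delta_k'$ and $\Delta_k''$ be the upper and lower blocks of $\Delta_k$. Then $(Y_k+\Delta_k)B_kg_0=(t^7g,y)$, where
$$g=g_0+t^{-7}\Delta_k'B_kg_0,\qquad y=Z_kg_0+\Delta_k''B_kg_0.$$
The map $g_0\mapsto g$ is invertible. So $\operatorname{span}(Y_k+\Delta_k)$ is a graph over $D^2$, has dimension $r$, and contains $V'$. Moreover,
$$\|B_kg\|\ge(1-t^{-1})\|B_kg_0\|,\qquad\|y-Z_kg\|\le(1+t^{-2})\,\delta\|B_kg_0\|.$$
Hence $V'=\{(t^7g,\psi g):g\in\mathcal P\}$ for a $10d$-dimensional $\mathcal P\subseteq D^2$ and a linear map $\psi$ satisfying
$$\|\psi g-Z_kg\|\le2\delta\big(\|f_kg\|+\beta\|g\|\big)\qquad(g\in\mathcal P,\ k=1,2,3).\tag{8}$$

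**Step 4: any two views split $\mathcal P$.** Let $k\ne l$ and $g\in\mathcal P$. The ranges of $Z_k$ and $Z_l$ are orthogonal, so (8) gives
$$\|Z_kg\|\le\|Z_kg-Z_lg\|\le2t\big(\|f_kg\|+\|f_lg\|+2\beta\|g\|\big).$$
By the definition of $\Omega$, $\|G_k\phi_kg\|\le\|Z_kg\|+\|f_kg\|$. The same bounds hold with $k$ and $l$ exchanged, and $\|g\|\le2(\|\phi_kg\|+\|\phi_lg\|)$. Combining them and absorbing the term in $\beta$ yields
$$\|g\|\le t^2\big(\|f_kg\|+\|f_lg\|\big).$$
Thus $(f_k,f_l):\mathcal P\to\mathbb R^{10d}$ is a bijection. Each $\mathcal P_k:=\mathcal P\cap\ker f_k$ has dimension $5d$, and every $g\in\mathcal P$ splits as
$$g=g'+g'',\qquad g'\in\mathcal P_k,\quad g''\in\mathcal P_l,\quad\|g'\|,\|g''\|\le t^7\|g\|.\tag{9}$$

**Step 5: $\psi$ is negligible.** Let $\Pi$ project onto the orthogonal complement of $\iota_kD\oplus\iota_lD$. Apply (8) to $g'$ in view $k$ and to $g''$ in view $l$. This gives $\|\Pi\psi g\|\le4\delta\beta t^7\|g\|$.

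The three choices of $\{k,l\}$ together cover every coordinate of $\psi g$, so $\|\psi g\|\le12\delta\beta t^7\|g\|$. With $\xi=\delta t^{-16}$, we conclude from (8) that
$$\|\psi g\|\le\xi\|g\|,\qquad\|Z_kg\|\le2\delta\|f_kg\|+\xi\|g\|\qquad(g\in\mathcal P).\tag{10}$$

**Step 6: $\mathcal P$ is nearly of the form $U^2$.** For $g\in\mathcal P_k$ we have $\Omega G_k\phi_kg=G_k\phi_kg$, so (10) gives
$$\|\phi_kg\|\le t\xi\|g\|\qquad(g\in\mathcal P_k).\tag{11}$$
Put $U=\phi_1\mathcal P_2$. For $g\in\mathcal P_2$ and $u=\phi_1g$, (11) gives $\|g\|\le2\|u\|$. So $\dim U=5d$.

Split this $g$ as in (9), with $g'\in\mathcal P_1$ and $g''\in\mathcal P_3$. Since $\phi_3=\phi_1+\phi_2$,
$$\phi_2g'=u+\phi_2g-\phi_3g''-\phi_1g'.$$
By (9) and (11),
$$\|g-(u,0)\|\le t^9\xi\|u\|,\qquad\|g'-(0,u)\|\le t^9\xi\|u\|.\tag{12}$$
Now use (10) at $g$ for $k=1,3$ and at $g'$ for $k=2$. Replace these vectors by $(u,0)$ and $(0,u)$. The error terms total at most $(t^{14}+2t^{15}+2)\xi\|u\|\le\delta\|u\|$. Therefore
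$$\|\Omega G_ku\|\le\delta\big(2\|\Phi G_ku\|+\|u\|\big)\qquad(u\in U,\ k=1,2,3).\tag{13}$$
Lemma 2 gives a solution $S$ with $\rho(U,U_S)=O^*(\delta/t)$. By (12), $\rho(\mathcal P,U^2)\le2\delta t^{-7}$. By (10), $\rho(V',\mathcal P\oplus0)\le\xi$. Together these prove (7). ∎

### A.4 Proof of Theorem 3

We use the estimator to find a clique in an $h$-partite graph with $N$ vertices. Every output is checked, so the error is one-sided.

**Step 1: isolating a clique.** Following the idea of Valiant and Vazirani (1986), we first reduce to a unique clique. Give the vertices independent uniform weights in $[2N]$. If a clique exists, then by Fact 3 the lightest one is unique with probability at least $1/2$.

For each $w\le2hN$, form a new $h$-partite graph. Its vertices are pairs $(v,z)$, where $z\le w$ represents the total weight up to the class of $v$. Require $z$ to equal the weight of $v$ in the first class, and $z=w$ in the last. Two pairs are adjacent if their vertices are adjacent and, for consecutive classes, their totals differ by the weight of the later vertex.

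Cliques of the new graph correspond to old cliques of weight $w$. Trying every $w$, it suffices to treat a graph with exactly one clique. Let $m_0=N^{O(1)}$ be the size of its ground set.

**Step 2: shortening a list.** Choose an integer $Q>d$ with $Q^c\ge100m_0$ and $\bar s(Q)\ge10d$, also exceeding $K$ and the threshold on $r$ in (4). Suppose we have a list of at most $Q$ induced subgraphs, exactly one of which contains the clique.

Take their disjoint union, merge corresponding classes, and add $Q$ isolated vertices. This graph has a unique clique $S$, and its ground set has size $m\in[Q,2Qm_0]$. Apply Proposition 2 with $n=r^b$ and $t=n^{a+C}$, repeating the third view if $K>3$. Put $T=n^{-2}Y^S$. Then
$$\mu(T)\ge n^{-4}m^{-C}t^2\ge n^a,$$
and the singular values of $T$ lie in $[n^a,n^{32(a+C)}]$. So $T\in\Theta(s,r)$, with $s\le\bar s(r)$.

We do not know $T$, but we can sample $n^{-2}Y^0+E$. By part (b), $\|T-n^{-2}Y^0\|_F\le n^{-2}\sqrt{Ks}\le1/n$. Pinsker's inequality puts the two data laws within $1/(2n)$ in total variation. Allowing for finite-precision sampling, the distance is at most $1/n\le1/Q$.

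Run the estimator on these samples. Give the $i$-th subgraph the score $\operatorname{tr}(P_{\hat V}\Pi_i)/s$, where $\Pi_i$ projects onto the ten copies of its ground set in $D^2$. The scores are nonnegative and sum to at most 1. For the subgraph containing the clique, $\Pi_i\succeq P_{V_S}$. By (4), its expected score is at least
$$r^{c-1}-\frac1Q\ge\frac{Q^c}{20Qm_0}-\frac1Q\ge\frac4Q.$$
Average the scores over $Q^3$ independent runs, and keep the subgraphs with average at least $3/Q$. At most $Q/3$ remain. By Hoeffding's inequality, the correct one is lost with probability at most $e^{-2Q}$.

**Step 3: searching.** We now prune a search tree, as in Mahaney (1982). Start with the whole graph as the only item of the list. In each round, apply Step 2. Then split each remaining subgraph in two by halving a class that has at least two vertices, if there is one.

The list never exceeds $Q$ items. Unless Step 2 fails, exactly one item contains the clique. After $h\lceil\log_2m_0\rceil$ rounds, every item has one vertex per class and can be checked directly. The total failure probability is at most $m_0^2e^{-2Q}$.

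The running time is polynomial in $Q$. In case (a), $Q$ can be taken polynomial in $N$. In case (b), it can be taken to be a computable function of $h$ times $N^{O(1)}$, because $d$ depends only on $h$. Fact 4 completes the proof. ∎

### A.5 Proof of Theorem 4

**Part (b).** Take $Y^0$ with $n=25m$, repeat a view if $K>3$, and replace each entry by an integer within distance 1. By Proposition 2 and the Lipschitz property of (2), $\sqrt{\mathrm{OPT}}\le2\sqrt K\,n$ if there is a clique. Otherwise $\sqrt{\mathrm{OPT}}\ge m^{-C/2}t-\sqrt K\,n$. Taking $t$ to be a large power of $n$, or of $2^{n^a}$, gives the two claims.

**Part (a), the approximation.** We truncate sequentially, as for the higher-order SVD (Vannieuwenhoven et al., 2012). Put $j=\min\{n,r_1+r_2-s\}$, and let $B$ be a leading $j$-dimensional left singular subspace of $[X_1,X_2]$. Let $H_k'\subseteq B$ be a leading $r_k$-dimensional left singular subspace of $P_BX_k$.

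Then $H_1'\cap H_2'$ contains an $s$-dimensional subspace, whose loss is at most
$$\operatorname{tail}_j([X_1,X_2])+\sum_k\operatorname{tail}_{r_k}(X_k).$$
The second term is at most $\mathrm{OPT}$. So is the first, because any feasible pair of subspaces spans at most $j$ dimensions.

**Part (a), the hardness.** Take a graph on an even number $m$ of vertices, with adjacency matrix $(a_{ij})$. Let $\nu$ be the least number of uncut edges in a bisection, and put $d=m/2$. Let $\gamma$ be a small inverse power of $m$. For rank-$d$ orthogonal projectors $P$, define
$$f(P)=\sum_{i<j}\{(j-i)P_{ij}-\gamma a_{ij}\}^2.$$
We claim that
$$\min f=\gamma^2\nu+O^*(\gamma^3).\tag{14}$$
For the upper bound, take an optimal bisection $S$. Project onto the graph of the map $\mathbb R^S\to\mathbb R^{S^c}$ with entries $\gamma a_{ij}/|i-j|$. Up to $O^*(\gamma^2)$, this projector has those entries across the cut and zero off-diagonal entries within each side.

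For the lower bound, a minimizer has off-diagonal entries $O^*(\gamma)$. As in Lemma 1, $P=P_{\mathbb R^S}+\Delta$ with $|S|=d$ and $\|\Delta\|=O^*(\gamma)$. The equation $P^2=P$ makes both diagonal blocks of $\Delta$ of size $O^*(\gamma^2)$. So each uncut edge contributes $\gamma^2+O^*(\gamma^3)$, which proves (14).

It remains to realize $f$ with two views. Put $\tau=\gamma^3$, $\Gamma=I-\tau\Lambda$, $A=(|i-j|a_{ij})$, and
$$R_1=\begin{pmatrix}I\\0\end{pmatrix},\qquad R_2=\begin{pmatrix}\Gamma^{1/2}\\(I-\Gamma)^{1/2}\end{pmatrix},\qquad\mathcal N=\operatorname{span}(R_2)^\perp.$$
For $V'\subseteq H\subseteq\mathbb R^{2m}$ of dimensions $d$ and $m+d$, define
$$g(V',H)=\tau^{-2}\big\{\operatorname{tr}(R_2\Gamma R_2^\top P_H)-\operatorname{tr}(R_1\Gamma R_1^\top P_{V'})\big\}-\gamma\operatorname{tr}(R_1AR_1^\top P_{V'})+\gamma^2\sum_{i<j}a_{ij}.$$
Call the pair *special* if $V'=\operatorname{span}(R_1O)$ with $O^\top O=I_d$, and $H=V'+\mathcal N$. For such a pair, with $P=OO^\top$, the expression in braces equals
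$$\operatorname{tr}\{(O^\top\Gamma O)^{-1}O^\top\Gamma^2O\}-\operatorname{tr}(O^\top\Gamma O)=\tau^2\operatorname{tr}\{(O^\top\Gamma O)^{-1}O^\top\Lambda(I-P)\Lambda O\}.$$
Since $\|(I-P)\Lambda P\|_F^2=\sum_{i<j}(j-i)^2P_{ij}^2$, we get $g=f(P)+O^*(\tau)$ on special pairs.

Add to $g$ the penalty
$$\tau^{-8}\big\{\|(I-R_1R_1^\top)P_{V'}\|_F^2+\|(I-P_H)P_{\mathcal N}\|_F^2\big\},$$
which vanishes on special pairs. The size and the Lipschitz constant of $g$ are $O^*(\tau^{-2})$. So both penalized norms are $O^*(\tau^3)$ at a minimizer. All angles between $\operatorname{span}(R_1)$ and $\mathcal N$ exceed $\pi/4$, so the minimizer is within $O^*(\tau^3)$ of the special pair generated by $R_1R_1^\top V'$. By (14), the penalized minimum is $\gamma^2\nu+O^*(\gamma^3)$.

The penalized objective is a known constant minus $\operatorname{tr}(S_1P_H)+\operatorname{tr}(S_2P_{V'})$, for symmetric $S_1,S_2$. Adding multiples of $I$ makes both positive definite. Up to a known constant, this is the TP-PCA objective for $X_k=S_k^{1/2}$, with $r_1=m+d$ and $r_2=s=d$. All magnitudes and inverse precisions are polynomial in $m$. Scaling and rounding therefore give a polynomially bounded integer instance whose optimum determines $\nu$. Fact 4 completes the proof. ∎

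## B Technical Lemmas

We use the notation of Section A.3.

**Lemma 1 (Rounding).** *Let $A\subseteq\mathbb R^{2m}$ have dimension $2d$, and let $U_1,\dots,U_5\subseteq\mathbb R^m$ have dimension $d$. Suppose $\operatorname{dist}(\pi_jz,U_j)\le\eta\|z\|$ for all $z\in A$ and all $j$, where $\eta$ is small. Then some solution $S$ satisfies $\rho(U_j,\mathbb R^S)=O^*(\eta)$ for all $j$.*

*Proof.* The cases $j=1,2$ give $\rho(A,U_1\oplus U_2)\le2\eta$. So the hypothesis holds on $U_1\oplus U_2$ with $O^*(\eta)$ in place of $\eta$. Taking $z=(x,0)$ shows that $U_3,U_4,U_5$ are within $O^*(\eta)$ of $U_1$. Taking $z=(0,y)$ and $j=3$ shows the same for $U_2$.

Put $P=P_{U_1}$. The cases $z=(0,y)$ and $j=4,5$ now give
$$\|(I-P)\Lambda P\|+\|(I-P)MP\|=O^*(\eta).$$
Since $\Lambda$ is symmetric, $\|\Lambda P-P\Lambda\|=O^*(\eta)$. This commutator has entries $(i-j)P_{ij}$, so the off-diagonal entries of $P$ are $O^*(\eta)$.

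From $P_{ii}(1-P_{ii})=\sum_{j\ne i}P_{ij}^2$, we obtain $\|P-P_{\mathbb R^S}\|=O^*(\eta)<1$ for $S=\{i:P_{ii}>1/2\}$. Hence $|S|=d$. Finally, $(I-P_{\mathbb R^S})MP_{\mathbb R^S}$ is an integer matrix of norm $O^*(\eta)<1$, so it is zero. ∎

**Lemma 2 (Three chains).** *Let $U\subseteq D$ have dimension $5d$ and satisfy (13), with $\eta=\delta/t$ small. Then $\rho(U,U_S)=O^*(\eta)$ for some solution $S$.*

*Proof.* The map $\Omega$ leaves unchanged every block that $F$ annihilates. Fix $j\in[5]$.

If $j\ge2$, let $U^-=\{u\in U:Fu_i=0\text{ for }i\ge j\}$. It has dimension at least $(j-1)d$. On it, (13) with $k=1$ gives
$$t^{j-1}\|(u_i)_{i\ge j}\|\le\delta\big(2\sqrt m\,t^{j-2}+1\big)\|u\|,\qquad\text{so}\qquad\|(u_i)_{i\ge j}\|\le3\sqrt m\,\eta\|u\|.$$
If $j\le4$, let $U^+=\{u\in U:Fu_i=0\text{ for }i\le j\}$. It has dimension at least $(5-j)d$. On it, (13) with $k=2$ likewise gives $\|(u_i)_{i\le j}\|\le3\sqrt m\,\eta\|u\|$. Put $U^-=0$ if $j=1$, and $U^+=0$ if $j=5$.

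Unit vectors from $U^-$ and $U^+$ have inner product at most $6\sqrt m\,\eta\le1/2$ in absolute value. So $U^-+U^+$ has dimension at least $4d$, and $\|u_j\|=O^*(\eta)\|u\|$ on it. By Courant–Fischer, the map $u\mapsto u_j$ on $U$ has $(d+1)$-th singular value $O^*(\eta)$. Hence there is a $d$-dimensional $U_j$ with
$$\operatorname{dist}(u_j,U_j)=O^*(\eta)\|u\|\qquad(u\in U).\tag{15}$$
This holds for every $j$, so $\rho(U,U_1\oplus\dots\oplus U_5)=O^*(\eta)$.

Next choose a $2d$-dimensional $U^0\subseteq U$ on which $F$ annihilates the last three blocks of $G_3u$. This is possible because only $3d$ linear conditions are imposed. On $U^0$, (13) with $k=3$ gives
$$\|u_j-\pi_j(u_1,u_2)\|\le3\sqrt m\,\eta\|u\|\qquad(j\in[5]).$$
In particular, $\|u\|=O^*(\|(u_1,u_2)\|)$ there. So $A=\{(u_1,u_2):u\in U^0\}$ has dimension $2d$. By (15), it satisfies the hypothesis of Lemma 1 with $O^*(\eta)$ in place of $\eta$. That lemma completes the proof. ∎

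## C Useful Results

**Fact 1.** If $\dim A=\dim B$, then $\rho(A,B)=\max\{\operatorname{dist}(x,B):x\in A,\ \|x\|=1\}$. Both sides equal the sine of the largest principal angle.

**Fact 2 (Grigoriev and Pasechnik, 2005).** Given $\ell$ quadratic equations with rational coefficients in $N$ real unknowns, one can decide solvability and find an algebraic solution, if one exists, in time $N^{O(\ell)}$ times a polynomial in the coefficient length.

**Fact 3 (Mulmuley et al., 1987).** Give the elements of $[N]$ independent uniform weights in $[2N]$. Any fixed nonempty family of subsets then has a unique lightest member with probability at least $1/2$.

**Fact 4.** The $h$-clique problem is NP-complete (Karp, 1972). An algorithm with running time $g(h)N^{O(1)}$ would solve 3-SAT in subexponential time (Chen et al., 2006). Both statements pass to $h$-partite graphs by taking $h$ copies of the vertex set. Maximum cut is NP-hard on unweighted graphs (Garey et al., 1976). So is maximum bisection, by adding isolated vertices.

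## References

- Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.
- Chen, J., Huang, X., Kanj, I. and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72.
- Feng, Q., Jiang, M., Hannig, J. and Marron, J. S. (2018). Angle-based joint and individual variation explained. *J. Multivariate Anal.* 166.
- Garey, M., Johnson, D. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1.
- Gelfand, I. M. and Ponomarev, V. A. (1972). Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. *Colloq. Math. Soc. János Bolyai* 5.
- Grigoriev, D. and Pasechnik, D. (2005). Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complexity* 14.
- Johnson, D. and Niemi, K. (1983). On knapsacks, partitions, and a new dynamic programming technique for trees. *Math. Oper. Res.* 8.
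- Karp, R. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*.
- Lai, Z., Lim, L.-H. and Ye, K. (2024). Grassmannian optimization is NP-hard. arXiv:2406.19377.
- Li, J. and Lyu, Z. (2025). Spectral joint subspace estimation for heterogeneous multi-view data: geometry and reweighting. arXiv:2512.02866.
- Lock, E., Hoadley, K., Marron, J. S. and Nobel, A. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.* 7.
- Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.
- Mahaney, S. (1982). Sparse complete sets for NP: solution of a conjecture of Berman and Hartmanis. *J. Comput. Syst. Sci.* 25.
- Mulmuley, K., Vazirani, U. and Vazirani, V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.
- Qin, K., Li, Z., Kong, X. and Zhou, W. (2026). Optimal personalized subspace learning for multi-view tensor observations. arXiv preprint, September 2026.
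- Ringel, C. M. (2017). Quiver Grassmannians for wild acyclic quivers. arXiv:1703.08782.
- Shi, N. and Al Kontar, R. (2024). Personalized PCA: decoupling shared and unique features. *J. Mach. Learn. Res.* 25.
- Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.
- Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.
- Vannieuwenhoven, N., Vandebril, R. and Meerbergen, K. (2012). A new truncation strategy for the higher-order singular value decomposition. *SIAM J. Sci. Comput.* 34.
- Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.
- Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64.
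- Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.
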